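# Learning random decision trees under every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that random decision trees of polynomial size can be learned from random examples in time $n^{O(\sqrt{\log n}\,\log\log n)}$ under every distribution on $\{-1,1\}^n$ that is fixed independently of the tree. This bound holds whenever the permitted error and failure probability are at least $1/\mathrm{polylog}(n)$. The shape of the tree is arbitrary, while its variables, the orientations of its nodes and its leaf labels are random. The result covers the three models of Jackson and Servedio, for which the best bound we know of under general distributions was the worst-case $n^{O(\log n)}$ of Ehrenfeucht and Haussler. Our hypothesis is a threshold function of explicitly computed features, and is not a decision tree.

**Keywords:** PAC learning, decision trees, average-case analysis, distribution-free learning

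## 1 Introduction

Ehrenfeucht and Haussler [9] showed in 1989 that decision trees with $s$ leaves can be PAC learned under any distribution in time $n^{O(\log s)}$. This is still the best known bound. Vardi [20] has recently shown that, under subexponential hardness assumptions for Learning With Errors, no polynomial time algorithm exists, whatever form its hypothesis takes.

Faster algorithms for learning from random examples have relied on assumptions about the distribution. Kalai and Teng [14] learn decision trees under randomly perturbed product distributions. Chandrasekaran and Klivans [5] learn logarithmic juntas under Markov random fields of logarithmic degree with perturbed external fields. Such guarantees can be lifted to further distributions, at a cost that grows with the complexity of the distribution [4].

Jackson and Servedio [13] proposed making the *target* random. They gave a polynomial time algorithm for three models of random log-depth trees under the uniform distribution. Related average-case results are now known for DNF formulas [12, 18] and automata [7]. Jackson and Servedio asked whether their results extend to more general distributions on examples, to random trees of polynomial size, and to non-uniform distributions over trees.

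The first of these questions asks whether typical trees are easier than worst-case trees in the PAC model itself. Angluin, Eisenstat, Kontorovich and Reyzin [1] showed that polynomially many statistical queries do not suffice to learn random log-depth trees under arbitrary distributions. Their hard distribution, however, is built from the target. This leaves open the case of an arbitrary distribution that is fixed before the target is drawn.

### 1.1 Our approach and results

We show that in this case the exponent of Ehrenfeucht and Haussler can be reduced to nearly its square root. No independence, smoothness or entropy assumption is made about the distribution.

Our result applies to *$K$-spread* random trees, which are defined in Section 2. Informally, an adversary chooses the shape and restricts each node to a $1/K$ fraction of the variables. The variables, orientations and labels are then drawn at random.

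**Theorem 1** *Fix a constant $C$ and let $n$ be sufficiently large. Let $s\le n^C$ and $1/n\le\epsilon,\delta\le 1/2$. Let $D$ be any distribution on $\{-1,1\}^n$, and let $T$ be a $K$-spread random tree with at most $s$ leaves, drawn after $D$ is fixed. Given $n,s,K,\epsilon,\delta$ and random examples from $D$ labeled by $T$, algorithm* **LearnRandomTree** *outputs a hypothesis with error at most $\epsilon$ under $D$. It does so with probability at least $1-\delta$ over $T$, the examples and its own coins. Its running time is*
$$K^{O(\log n)}\cdot n^{O(q+\sqrt{q\log n})},\qquad\text{where } q=O\!\left(\log\log n\cdot\log\frac{\log n}{\epsilon\delta}\right).$$

**Corollary 2** *Let $\epsilon,\delta\ge 1/\mathrm{polylog}(n)$. Under every distribution fixed before the target is drawn, the following can be learned in time $n^{O(\sqrt{\log n}\,\log\log n)}$:*

1. *the complete, balanced and uniform models of [13], with depth $O(\log n)$;*
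2. *a uniformly random non-redundant tree with at most $n^C$ leaves;*
3. *any $2^{\sqrt{\log n}}$-spread random tree with at most $n^C$ leaves.*

Thus one algorithm addresses all three questions. Unlike the uniform distribution algorithm of [13], it does not run in polynomial time and does not output a tree. Our bound is also no improvement on [9] when $\epsilon$ or $\delta$ is inverse polynomial.

The proof cuts each path of the tree into blocks of about $\sqrt{\log n}$ literals, so that all possible blocks can be enumerated. It has two main ingredients.

The first is a dichotomy that holds under every distribution. At each point that satisfies a block, the block is either *easy* or has a *signature*. An easy block is represented by a linear function of features computed from unlabeled data, and this function typically has small norm. A signature is a function that is positive at the point and is typically almost uncorrelated with everything independent of the block. It lets us recover all the literals above the block at once. We therefore recover each path down to its last block with a signature, and leave the remaining blocks to the Perceptron algorithm.

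The second ingredient controls cancellations between different leaves, which could mislead the recovery step. Under an arbitrary distribution these are too likely for a union bound over the $2n$ literals. We treat all literals together, using the fact that every dense subset of the cube has a few points with an affine combination that vanishes in almost every coordinate.

Several earlier ideas are used. Detecting pieces of a random target through low-order correlations goes back to [13, 12, 18]. Our dichotomy is in the spirit of the hard-core lemma [11] and of the duality between margin and discrepancy [16]. Its easy side has a prescribed pattern of zeros, as in nondeterministic rank [8], and we compute it by matrix multiplicative weights [2, 19]. A random choice of relevant variables has also been used to overcome worst-case data in sparse regression [6]. The proof of our lemma on the cube borrows the pigeonhole step of the partial coloring method [3].

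Section 2 defines the random trees and Section 3 states the dichotomy. Section 4 presents the algorithm, and Sections 5 through 7 prove it correct. Section 8 lists open questions. Two lemmas are proved in the appendices.

## 2 Preliminaries

We write $\log$ for the base 2 logarithm. A *literal* is a statement "$x_i=b$" with $b\in\{-1,1\}$. We identify a conjunction of literals with its $0/1$ indicator function, and the empty conjunction with the constant 1. Throughout, $E_D$ denotes expectation over $x\sim D$.

A *shape* is a rooted tree in which every internal node has two children. The *depth* of a node is the number of its proper ancestors. A decision tree consists of a shape and three further pieces of data:

- a variable at each internal node;
- an *orientation* of each internal node, which says which child is taken when the variable is $+1$;
- a label $\sigma_\ell\in\{-1,1\}$ at each leaf $\ell$.

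We write $f$ for the function computed by the tree and $\mathbf 1_\ell$ for the conjunction of the literals on the path to $\ell$. The oracle $EX(f,D)$ returns $\langle x,f(x)\rangle$ with $x\sim D$. A tree is *non-redundant* if no path repeats a variable.

**Definition 3** *Let $1\le K\le n$. A random tree with a fixed shape is* $K$-spread *if its variables, its orientations and its labeling are independent of one another and satisfy the following.*

*(i) The variables are drawn from the root downward, each with fresh randomness. The distribution used at a node may depend on the node and on the variables of its ancestors. At depth $a<n$ it gives each variable probability at most $K/(n-a)$.*

*(ii) The orientations are independent and uniform.*

*(iii) If the sibling of a node $v$ is internal, then negating all labels in the subtree of $v$ preserves the distribution of the labeling.*

Independent uniform labels satisfy (iii). The learner is not told the shape or the distributions in (i). Hence Theorem 1 also holds for any mixture of $K$-spread models.

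The *complete* and *balanced* models of [13] use a complete shape with uniformly random non-redundant variables. In the first, the labels are independent and uniform. In the second, each pair of sibling leaves independently receives opposite labels in a random order. Both are 1-spread.

The *uniform* model of [13] is uniform over all non-redundant trees of at most a given depth. Conditioned on the shape, its labels are independent and uniform, and each variable is uniform among those not used by its ancestors. Exchanging children at random does not change the distribution. So this model is a mixture of 1-spread models. The same argument applies to the uniform distribution over non-redundant trees with at most $s$ leaves.

For $\epsilon,\delta\ge1/\mathrm{polylog}(n)$ we have $q=O((\log\log n)^2)$. Corollary 2 therefore follows from Theorem 1.

## 3 A dichotomy for conjunctions

Fix $r\ge1$. A *block* is a sequence $S$ of $r$ literals, and $S(x)$ denotes their conjunction. There are $N=(2n)^r$ blocks. We prove the following lemma in Appendix A.

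**Lemma 4** *There is an algorithm* **Split**$(r,\Lambda,\gamma)$, *for $\Lambda\ge3$ and $0<\gamma<1$, that uses only unlabeled examples from $D$ and runs in time $\mathrm{poly}(N,\Lambda,\log(1/\gamma))$. Its output defines a real function $\psi_S$ and a vector $a_S$ for each block $S$, and a vector $b(x)$ for each $x\in\{-1,1\}^n$. Put $w_S(x)=\langle a_S,b(x)\rangle$. Then for all $S$ and $x$:*

*(a) If $S(x)=0$, then $w_S(x)=0$.*

*(b) If $S(x)=1$, then $\psi_S(x)\ge0$ and $\psi_S(x)+w_S(x)\ge1$.*

*(c) $\|b(x)\|\le1$, $|\psi_S(x)|\le N$, and $\frac1N\sum_{S'}\|a_{S'}\|^2\le2\Lambda$.*

*Moreover, with probability at least $1-\gamma$:*

*(d) Every $g:\{-1,1\}^n\to[-1,1]$ satisfies $\frac1N\sum_S\big(E_D[g\psi_S]\big)^2\le4/\Lambda$.*

*The values $\psi_S(x)$ and $\langle b(x),b(x')\rangle$ can be computed exactly within the same time bound.*

Suppose $S(x)=1$. We say that $S$ *has a signature at $x$* if $\psi_S(x)\ge1/2$. Otherwise $w_S(x)>1/2$, and we say that $S$ is *easy at $x$*.

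Under the uniform distribution, the natural signature of $S$ is the parity of its variables, signed so that it equals 1 wherever $S$ holds. At the other extreme, if $D$ is supported on a few points, every block is a short linear combination of point indicators on that support. A general distribution may mix the two behaviors, differently for each block.

## 4 The algorithm for learning random decision trees

The algorithm uses the following parameters:
$$\gamma=\frac{\epsilon\delta}{8},\qquad d=\Big\lceil\log\frac s\gamma\Big\rceil,\qquad L=1+\lceil\log d\rceil,\qquad q=2+6L^2+\Big\lceil 8L\ln\frac1\gamma\Big\rceil,$$
$$r=\lceil\sqrt{dq}\,\rceil,\qquad k=\lfloor d/r\rfloor,\qquad Q=(2n+1)^q,\qquad \rho=(2K)^r,$$
$$\tau=\frac{\gamma}{2sdQ},\qquad \theta=\frac{\tau}{14d^2},\qquad \Lambda=\frac{16\,sdQ\rho}{\gamma\theta^2},$$
$$B=s(k+1)(2\Lambda)^{2k},\qquad m=\big\lceil 2N(k+1)B^2/\gamma^2\big\rceil .$$
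Note that $5\le d=O(\log n)$. In particular $L\le d\le n/2$.

A *test* is a conjunction of at most $q$ literals. There are at most $Q$ tests.

> **LearnRandomTree**$(n,s,K,\epsilon,\delta,EX(f,D))$
>
> 1. Call **Split**$(r,\Lambda,\gamma)$, ignoring the labels of the examples.
> 2. Estimate $E_D[f\psi_S\varphi]$ for every block $S$ and test $\varphi$. Use enough examples that, with probability at least $1-\gamma$, all estimates are within $\theta/2$.
> 3. For each block $S$, *accept* a literal $y$ if the estimate has absolute value at most $\theta$ for every test that contains $\neg y$. Let $c_S$ be the conjunction of $S$ and all literals accepted for $S$.
> 4. Let $\mathcal L$ consist of all the $c_S$ and all conjunctions of fewer than $r$ literals. Define the feature map $\Gamma(x)=\bigoplus_{c\in\mathcal L}\bigoplus_{j=0}^{k}c(x)\,b(x)^{\otimes 2j}$.
> 5. Run the Perceptron algorithm with features $\Gamma$ on $m$ fresh examples.
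> 6. Choose $t\in\{1,\dots,m\}$ uniformly, and **return** the hypothesis held just before example $t$.
>
> Figure 1: The learning algorithm.

The Perceptron algorithm maintains a vector $v$, initially zero. It predicts the sign of $\langle v,\Gamma(x)\rangle$, and adds $f(x)\Gamma(x)$ to $v$ after each mistake. It needs only the inner products
$$\langle\Gamma(x),\Gamma(x')\rangle=\sum_{c\in\mathcal L}c(x)c(x')\sum_{j=0}^k\langle b(x),b(x')\rangle^{2j}.$$
Since $|\mathcal L|\le2N$, we have $\|\Gamma(x)\|^2\le2N(k+1)$.

By Lemma 4 and Hoeffding's inequality, the algorithm runs in time $\mathrm{poly}(N,\Lambda^{k+1})$, and its hypothesis can be evaluated within the same bound. We have $\log\Lambda=O(q\log n+r\log 2K)$, $kr\le d$ and $kq\le\sqrt{dq}$. This gives the running time in Theorem 1.

The idea behind line 3 is as follows. Suppose $S$ occurs on a path of the tree, below a literal $y$. An input that violates $y$ never reaches this occurrence of $S$, so such inputs should show no correlation with $\psi_S$. Conversely, if $\neg y$ holds on a noticeable set of inputs that pass through $S$ and at which $S$ has a signature, then some test should detect a correlation. Sections 5 and 6 make these two statements precise.

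We need some terms for the analysis. A leaf is *shallow* if its depth is at most $d$. We divide the path to a shallow leaf $\ell$, from the root down, into an initial segment of fewer than $r$ literals followed by blocks $S_{\ell,1},\dots,S_{\ell,k_\ell}$, where $k_\ell\le k$. We call these the *path blocks*. There are at most $sd$ of them, and their positions depend only on the shape.

A literal $y$ is *$\alpha$-quiet* for $S$ if $|E_D[f\psi_S\varphi]|\le\alpha$ for every test $\varphi$ that contains $\neg y$. When the estimates in line 2 are accurate,
$$y\text{ is }\tfrac{\theta}{2}\text{-quiet}\ \Longrightarrow\ y\text{ is accepted}\ \Longrightarrow\ y\text{ is }\tfrac{3\theta}{2}\text{-quiet}.\tag{1}$$

The output of **Split** is independent of $T$, because $D$ is fixed in advance and **Split** sees no labels. In Sections 5 and 6 we regard this output as fixed.

## 5 Accepting the literals on a path

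This section uses the randomness of the variables and orientations.

**Lemma 5** *Suppose that property (d) of Lemma 4 holds. With probability at least $1-2\gamma$ over $T$, every path block $S$ has the following two properties.*

1. *Every literal that precedes $S$ on its path is $(\theta/2)$-quiet for $S$.*
2. *$\|a_S\|\le\Lambda$.*

**Proof:** Fix the position of a path block $S$, and let $u$ be its first node. Condition on all labels, and on the variables and orientations of all nodes outside the subtree of $u$. Every node of the block has depth less than $d\le n/2$. By Definition 3, each literal of $S$, given the earlier ones, takes any particular value with probability at most $\frac{2K}{n}\cdot\frac12$. Thus $S$ equals any particular block with probability at most $(K/n)^r=\rho/N$.

Let $\varphi$ be a test that contains the negation of a literal on the path to $u$. The set of such tests is fixed by the conditioning. No input satisfying $\varphi$ reaches $u$, so the function $g=f\varphi$ is fixed as well. By (d) and Markov's inequality,
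$$\Pr\big[\,|E_D[f\psi_S\varphi]|>\theta/2\,\big]\le\rho\cdot\frac4\Lambda\cdot\frac4{\theta^2}=\frac{\gamma}{sdQ}.$$
A union bound over tests and positions shows that the first property fails with probability at most $\gamma$.

By (c), the expectation of $\|a_S\|^2$ is at most $2\rho\Lambda$. So the second property fails with probability at most $sd\cdot2\rho/\Lambda\le\gamma$. ■

## 6 Rejecting harmful literals

This section uses the randomness of the labels. The algorithm may accept literals that are not on the path. We show that a typical input satisfies all of them anyway. The tool is the following lemma, which we prove in Appendix B.

**Lemma 6** *Let $0\le h\le d$, and let $Z\subseteq\{-1,1\}^h$ have more than $\gamma2^h$ elements. There are points $z^1,\dots,z^t\in Z$, with $t\le1+6L^2$, and reals $\lambda_1,\dots,\lambda_t$ such that*
$$\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|\le7d^2,$$
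*and the vector $\sum_i\lambda_iz^i$ has at most $8L\ln(1/\gamma)$ nonzero coordinates.*

Suppose $x$ reaches a shallow leaf $\ell$. The *key block* of $x$ is the last of $S_{\ell,1},\dots,S_{\ell,k_\ell}$ that has a signature at $x$, if there is one. It does not depend on the labels.

We say that $x$ is *covered* if it reaches a shallow leaf and one of the following holds:

- $x$ has no key block;
- $x$ satisfies every literal that is $(3\theta/2)$-quiet for its key block.

**Lemma 7** $\Pr_{T,\,x\sim D}[x\text{ is not covered}]\le3\gamma$.

**Proof:** Fix $x$ and the variables. Over the orientations, $x$ reaches a given leaf of depth $h$ with probability $2^{-h}$. Hence its leaf fails to be shallow with probability at most $s2^{-d}\le\gamma$.

Now fix the variables and orientations. Let $x$ have shallow leaf $\ell$ and key block $S$. Call $x$ *thin* if it satisfies a test $\varphi$ with
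$$E_D[\mathbf 1_\ell\psi_S\varphi]<\tau.$$
By (b), the function $\mathbf 1_\ell\psi_S\varphi$ is nonnegative, and it is at least $1/2$ at $x$. So the thin points witnessed by any one triple $(\ell,S,\varphi)$ have mass at most $2\tau$. All thin points together have mass at most $2\tau sdQ=\gamma$.

It remains to fix a point $x$ with shallow leaf $\ell$ and key block $S$ that is not thin, and to show that it is uncovered with probability at most $\gamma$ over the labels.

Let $y_1,\dots,y_h$ be the literals on the path to $\ell$. Let
$$R_a=y_1\wedge\dots\wedge y_{a-1}\wedge\neg y_a,$$
and let $T_a$ be the subtree entered by the inputs satisfying $R_a$. Fix a labeling $\sigma$, with corresponding function $f$. For $z\in\{-1,1\}^{h-1}$, let $\sigma^z$ be obtained by multiplying the labels of $T_a$ by $z_a$, for each $a<h$. The resulting tree computes
$$f_z=\sigma_\ell\mathbf 1_\ell+fR_h+\sum_{a<h}z_a\,fR_a.\tag{2}$$
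For $a<h$, the root of $T_a$ has an internal sibling. By Definition 3(iii), $\sigma^z$ has the same distribution as $\sigma$. It therefore suffices to show that, for every $\sigma$, the set
$$Z=\{z: x\text{ is not covered under }\sigma^z\}$$
has at most $\gamma2^{h-1}$ elements.

Suppose it has more. Take $z^1,\dots,z^t$ and $\lambda_1,\dots,\lambda_t$ from Lemma 6, and let $I$ be the support of $\sum_i\lambda_iz^i$. For each $i$, choose a literal $p_i$ that $x$ violates and that is $(3\theta/2)$-quiet for $S$ with respect to $f_{z^i}$. Put
$$\varphi=\bigwedge_{i\le t}\neg p_i\ \wedge\bigwedge_{a\in I\cup\{h\}}y_a .$$
This conjunction has at most $t+|I|+1\le q$ literals, so it is a test. It is satisfied by $x$.

For $a\in I\cup\{h\}$ we have $\varphi R_a=0$. For every other $a$ we have $\sum_i\lambda_iz^i_a=0$. Since $\sum_i\lambda_i=1$, equation (2) gives the pointwise identity
$$\sum_i\lambda_if_{z^i}\varphi=\sigma_\ell\mathbf 1_\ell\varphi .$$
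Multiply by $\psi_S$ and take expectations. Since $x$ is not thin and $\varphi$ contains every $\neg p_i$,
$$\tau\le E_D[\mathbf 1_\ell\psi_S\varphi]\le\sum_i|\lambda_i|\cdot\big|E_D[f_{z^i}\psi_S\varphi]\big|\le7d^2\cdot\frac{3\theta}2=\frac{3\tau}4 .$$
This contradiction proves the lemma. ■

## 7 Learning the easy blocks

Call the first two lines of the algorithm *successful* if property (d) holds, the conclusion of Lemma 5 holds, and all estimates are within $\theta/2$. This has probability at least $1-4\gamma$.

**Lemma 8** *If the first two lines are successful, there is a vector $U$ with $\|U\|\le B$ such that $f(x)\langle U,\Gamma(x)\rangle\ge0$ for all $x$, and $f(x)\langle U,\Gamma(x)\rangle\ge1$ for all covered $x$.*

**Proof:** Let $\ell$ be a shallow leaf. Let $c_{\ell,0}$ be the conjunction of the initial segment of its path, and let $c_{\ell,j}=c_{S_{\ell,j}}$ for $1\le j\le k_\ell$. All of these belong to $\mathcal L$. Define
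$$\Phi_\ell(x)=\sum_{j=0}^{k_\ell}c_{\ell,j}(x)\prod_{i=j+1}^{k_\ell}\big(2w_{S_{\ell,i}}(x)\big)^2 .$$
Every summand is nonnegative.

We first show that $\Phi_\ell(x)=0$ unless $x$ reaches $\ell$. By Lemma 5 and (1), $c_{\ell,j}$ contains every literal on the path through the end of block $j$. If $x$ violates a later literal, then one of the factors $w_{S_{\ell,i}}(x)$ is zero by (a).

Next, let $x$ be a covered point that reaches $\ell$. Let $j$ be the index of its key block, with $j=0$ if it has none. By (1) and the definition of covered, $c_{\ell,j}(x)=1$. Every later block is easy at $x$, so the $j$th summand is at least 1. Thus $\Phi_\ell(x)\ge1$.

Finally, the $j$th summand is the inner product of
$$\bigotimes_{i=j+1}^{k_\ell}(2a_{S_{\ell,i}})^{\otimes2}$$
with the component $c_{\ell,j}(x)\,b(x)^{\otimes2(k_\ell-j)}$ of $\Gamma(x)$. By Lemma 5, this tensor has norm at most $(2\Lambda)^{2k}$. Summing over shallow leaves gives
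$$\sum_\ell\sigma_\ell\Phi_\ell(x)=\langle U,\Gamma(x)\rangle$$
for a vector $U$ of norm at most $s(k+1)(2\Lambda)^{2k}=B$. Only the leaf reached by $x$ can contribute to this sum, and its label is $f(x)$. ■

**Proof of Theorem 1.** The running time was bounded in Section 4. For correctness, condition on $T$ and on a successful outcome of the first two lines. Let $\beta$ be the mass of the uncovered points.

We apply the standard analysis of the Perceptron algorithm [17, 10]. Let $M$ be the number of mistakes in line 5, let $H$ be the number of uncovered examples, and let $v$ be the final vector. Each mistake increases the squared norm of the current vector by at most $2N(k+1)$. Together with Lemma 8, this gives
$$M-H\le\langle U,v\rangle\le B\sqrt{2N(k+1)m}\le\gamma m .$$
The expected error of the hypothesis returned in line 6 equals $E[M]/m$, which is therefore at most $\beta+\gamma$.

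Now remove the conditioning. By Lemma 7 we have $E[\beta]\le3\gamma$, so the overall expected error is at most
$$4\gamma+3\gamma+\gamma=\epsilon\delta.$$
By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\delta$. ■

## 8 Conclusions and Future Work

We have shown that, for inverse polylogarithmic error and failure probability, random polynomial-size decision trees can be learned in time $n^{O(\sqrt{\log n}\,\log\log n)}$ under any distribution fixed in advance. We leave the following questions open.

- Is polynomial time possible? Our exponent balances the cost of enumerating blocks of length $r$ against the cost of combining $d/r$ easy blocks. Finding signatures without enumeration would change this balance.
- Can the same exponent be achieved for inverse polynomial error? Boosting does not apply directly, because the distributions it creates depend on the target.
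- Does the theorem remain true when the variables are adversarial and only the labels are random?
- Is there an analogue for random DNF formulas? Lemma 4 applies unchanged, but inputs that satisfy several terms require a replacement for Lemma 7.

## A Proof of Lemma 4

All matrices in this appendix are real, symmetric and indexed by blocks. We write $\langle P,M\rangle=\mathrm{tr}(PM)$.

**A quadratic program.** Let $P\succeq I/N$ be rational and let $x\in\{-1,1\}^n$. Define $u(P,x)\in\mathbb R^N$ to be the unique minimizer of
$$u^{\top}Pu+\sum_{S:\,S(x)=1}(1-u_S)^2\qquad\text{subject to } u_S\ge0\text{ whenever }S(x)=1 .$$
A convex quadratic program with rational data can be solved exactly in polynomial time [15]. The first-order conditions at $u=u(P,x)$ give
$$(Pu)_S=0\ \text{ if }S(x)=0,\qquad\quad u_S\ge0\ \text{ and }\ u_S+(Pu)_S\ge1\ \text{ if }S(x)=1.\tag{3}$$
Comparison with the feasible point $0$ gives
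$$u^\top Pu\le N,\qquad\text{and hence}\qquad\|u\|^2\le N^2.\tag{4}$$

**The algorithm.** **Split** runs for $J=\lceil N\Lambda\ln N\rceil$ rounds, starting from $A_0=0$. Round $t$ proceeds as follows.

1. Put $X_t=e^{A_{t-1}}/\mathrm{tr}\,e^{A_{t-1}}$. Compute a rational matrix $P_t$ with
$$\Lambda X_t+I/N\preceq P_t\preceq\Lambda X_t+3I/N,$$
by approximating each entry of $\Lambda X_t+2I/N$ to within $1/N^2$. Write $u^t(x)=u(P_t,x)$.
2. Let $\widehat M_t$ be the average of $u^t(x)u^t(x)^\top$ over $O(N^4\Lambda^2\log(JN/\gamma))$ fresh examples.
3. Set $A_t=A_{t-1}+\widehat M_t/N^2$.

The output is $P_1,\dots,P_J$. By (4) we have $\|A_t\|\le J$, so the approximations take polynomial time. With $e_S$ the standard basis vector, define
$$\psi_S(x)=\frac1J\sum_tu^t_S(x),\qquad a_S=\sqrt{\frac NJ}\,\bigoplus_tP_t^{1/2}e_S,\qquad b(x)=\frac1{\sqrt{JN}}\bigoplus_tP_t^{1/2}u^t(x).$$
The square roots are never computed, since
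$$\langle b(x),b(x')\rangle=\frac1{JN}\sum_tu^t(x)^\top P_tu^t(x').$$

**Properties (a)–(c).** We have $w_S(x)=\frac1J\sum_t(P_tu^t(x))_S$. Averaging (3) over $t$ proves (a) and (b). The bounds on $\|b(x)\|$ and $|\psi_S(x)|$ follow from (4). Also
$$\frac1N\sum_S\|a_S\|^2=\frac1J\sum_t\mathrm{tr}\,P_t\le\Lambda+3\le2\Lambda .$$

**Property (d).** By (4), the matrix $G_t=\widehat M_t/N^2$ satisfies $0\preceq G_t\preceq I$, so $e^{G_t}\preceq I+2G_t$. Inequality (4) also gives
$$\langle X_t,\widehat M_t\rangle\le\langle P_t,\widehat M_t\rangle/\Lambda\le N/\Lambda.$$
The Golden–Thompson inequality, $\mathrm{tr}\,e^{A+G}\le\mathrm{tr}(e^Ae^G)$, now yields
$$\mathrm{tr}\,e^{A_t}\le\big(1+2\langle X_t,G_t\rangle\big)\,\mathrm{tr}\,e^{A_{t-1}}\le e^{2/(N\Lambda)}\,\mathrm{tr}\,e^{A_{t-1}} .$$
Thus the largest eigenvalue of $A_J$ is at most $\ln N+2J/(N\Lambda)$. Multiplying by $N^2/J$, we obtain
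$$\frac1J\sum_t\widehat M_t\preceq\frac{3N}{\Lambda}I.$$

Let $M_t=E_D[u^t(u^t)^\top]$. By (4), Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ every entry of every $\widehat M_t-M_t$ is at most $1/\Lambda$ in absolute value. In that case $M_t\preceq\widehat M_t+(N/\Lambda)I$. By convexity, the vector $\psi=(\psi_S)_S$ then satisfies
$$E_D[\psi\psi^\top]\preceq\frac1J\sum_tM_t\preceq\frac{4N}\Lambda I .$$
For any $g$ with values in $[-1,1]$, put $\mu=E_D[g\psi]$. By the Cauchy–Schwarz inequality,
$$\|\mu\|^2=E_D[g\,\langle\mu,\psi\rangle]\le\|\mu\|\sqrt{4N/\Lambda}.$$
Hence $\|\mu\|^2\le4N/\Lambda$, which is (d). ■

## B Proof of Lemma 6

Put $p=8\ln(1/\gamma)$. We first show that for every set $I$ of at least $p$ coordinates, there are $z,z'\in Z$ that agree outside $I$ and differ in more than $|I|/4$ coordinates.

By averaging, we can fix the coordinates outside $I$ so that $Z$ has density greater than $\gamma$ in the remaining subcube. By Hoeffding's inequality, a Hamming ball of radius $|I|/4$ has density at most $e^{-|I|/8}\le\gamma$ in that subcube. So the points of $Z$ in the subcube do not all lie within distance $|I|/4$ of one of them. This gives $z$ and $z'$.

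Now let $v$ be any point of $Z$. We modify $v$ in rounds $j=0,1,\dots,\lfloor\log d\rfloor$, maintaining the following invariant: at the start of round $j$, no coordinate of $v$ exceeds $2^j$ in absolute value, and at most $d/2^j$ coordinates attain this value.

During round $j$, let $I=\{a:|v_a|=2^j\}$. As long as $|I|\ge p$, take $z$ and $z'$ as above and add $\pm2^{j-1}(z-z')$ to $v$. Each coordinate in which $z$ and $z'$ differ either becomes zero or doubles, and no other coordinate changes. We choose the sign so that at least half of the changed coordinates become zero.

Each step removes more than a quarter of $I$, so the round has at most $1+\log_{4/3}d\le3L$ steps. At most half of the coordinates initially in $I$ are doubled, so the invariant is preserved. Fewer than $p$ coordinates are left with absolute value $2^j$, and these never change again.

There are at most $L$ rounds. By the invariant, no coordinate is doubled in the last one. The final vector $v$ therefore has at most $Lp$ nonzero coordinates.

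This vector is a combination of at most $1+2\cdot3L\cdot L=1+6L^2$ points of $Z$. The coefficients sum to 1, because each step adds a multiple of a difference. Their absolute values sum to at most
$$1+3L\sum_{j=0}^{\lfloor\log d\rfloor}2^j\le1+6Ld\le7d^2 .\qquad\blacksquare$$
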